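# Two Smooth Safety Certificates Preserve the Optimal Strictly Safe Cost Almost Everywhere, and One May Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous system can be made safe once and then optimized for many tasks, by turning its state constraint into a task-independent control constraint. Wang, Dhande, and Bansal do this assuming a differentiable safety value function and a lower hemicontinuous set of safe controls, and they suggest smoothing when differentiability fails. We study the price of this regularity for finite-horizon control-affine systems with bounded Lipschitz dynamics and a compact convex control set. We show that near any conflicting kink of the safe set, every single $C^1$ safety certificate loses a fixed amount of performance on some task. So does every closed-valued, lower hemicontinuous control constraint that preserves safety. Our main result is that two certificates remove this loss in every state dimension $n$. There are two $C^\infty$ certificates, independent of the task, whose maximum preserves the optimal cost over strictly safe trajectories for all tasks at once. This holds at every initial time and at every initial state outside a set of Hausdorff dimension at most $n-1$.

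**Index Terms:** Autonomous systems, optimal control, reachability, safety filters.

## I. Introduction

The safety requirements of an autonomous system usually stay fixed while its tasks change. It is therefore attractive to settle safety first and optimize performance afterwards. This order is justified only if the first stage keeps the behaviors that later tasks will need.

Existing first stages are of two kinds. The first kind uses the exact safe set. Wang, Dhande, and Bansal [1] use the Hamilton-Jacobi (HJ) safety value function to replace a state constraint by a control constraint with the same optimal value. This avoids the auxiliary state of [2], and a similar separation holds for Markov decision processes [3]. The analysis in [1] assumes that the set of safe controls is lower hemicontinuous, and its synthesis assumes differentiability. Note 2 of [1] points out the difficulty of making this set safety-preserving, maximal, and lower hemicontinuous together. The conclusion of [1] proposes smooth approximation as a remedy for nondifferentiability.

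The second kind uses smooth functions in place of the exact one. Some methods use a single function, such as a control barrier function [4], [5], a smoothed maximum [6], or a neural approximation [7]. Topological obstructions to continuous feedback around obstacles are classical [8], [9], but they concern the existence of a controller rather than the optimal cost. Other methods take the maximum of several given functions [10], [11] and show how to keep the resulting union invariant. They do not say how many functions are needed to retain optimal performance.

In this work, we show that the number is two, whatever the dimension and the number of obstacles. The key observation is that a trajectory is a curve. One smooth certificate can cover the strictly safe states up to a wall of codimension one, but a curve may have to cross that wall. Two certificates can be built whose walls meet only in codimension two, and most curves miss such a set.

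We make two contributions.

1. We prove a lower bound on the performance lost by any single $C^1$ certificate, and by any safe, closed-valued, lower hemicontinuous control constraint. It applies at every conflicting kink (Theorem 1) and to the boat dynamics of [1] (Theorem 4). Hence the three properties in Note 2 of [1] are incompatible in general, with maximality read as admitting every safe trajectory.
2. We prove that two $C^\infty$ certificates preserve the optimal strictly safe cost of every task, outside a set of initial states of dimension at most $n-1$ (Theorem 3). No controllability and no differentiability of the safety value function are assumed.

The lower bound rests on Bressan's connectedness theorem for differential inclusions [12]. The construction borrows the ordering of local controllers by priority from patchy feedbacks [13]. Counting continuous rules is the theme of topological complexity [14], where the count can grow with the dimension. We know of no earlier dimension-independent count that preserves optimal costs.

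## II. Problem Formulation

We consider the system $\dot x=f(x,u)=f_1(x)+f_2(x)u$, with $x\in\mathbb R^n$ and $u\in\mathcal U$. The functions $f_1,f_2$ are bounded and Lipschitz, and $\mathcal U$ is nonempty, compact, and convex. Safety is described by a Lipschitz function $l:\mathbb R^n\to\mathbb R$.

Write $z=(x,t)\in\Omega=\mathbb R^n\times[0,T]$. Let $\xi_z^{\mathbf u}:[t,T]\to\mathbb R^n$ be the trajectory from $z$ under a measurable control signal $\mathbf u$. It depends continuously on $\mathbf u\in L^1$, and sets of trajectories carry the uniform topology. Functions on $\Omega$ are evaluated along a trajectory at $(\xi(\tau),\tau)$. A trajectory is *safe* if $l\ge0$ along it and *strictly safe* if $l>0$ along it.

A *task* is a pair of continuous functions $(r,\phi)$, with cost

$$J(z,\mathbf u)=\int_t^T r(\xi_z^{\mathbf u}(\tau),\mathbf u(\tau),\tau)\,d\tau+\phi(\xi_z^{\mathbf u}(T)).$$

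**Problem 1 (State-Constrained Problem).** Find the infimum $V(z)$ of $J$ over safe trajectories from $z$, and the infimum $V^\circ(z)$ over strictly safe ones.

An empty infimum is $+\infty$. Note 2 below compares $V$ and $V^\circ$.

**Definition 1 (Filter).** A filter is a set-valued map $\mathcal F:\Omega\rightrightarrows\mathcal U$ with nonempty closed values. It *admits* $\mathbf u$, and its trajectory from $z$, if $\mathbf u(\tau)\in\mathcal F(\xi_z^{\mathbf u}(\tau),\tau)$ for almost every $\tau$. It is *lower hemicontinuous* if $\{z:\mathcal F(z)\cap O\neq\emptyset\}$ is open in $\Omega$ for every open set $O$.

**Problem 2 (Control-Constrained Problem).** Find the infimum $V^{\mathcal F}(z)$ of $J$ over the signals that $\mathcal F$ admits from $z$.

As in [1], the filter is chosen before the task. We ask how regular it can be if it must be safe and Prob. 2 must recover the values of Prob. 1.

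## III. Background: Reachability and Smooth Certificates

The safety value function of HJ reachability is

$$V_s(z)=\sup_{\mathbf u}\min_{\tau\in[t,T]}l(\xi_z^{\mathbf u}(\tau)).$$

The set $G=\{V_s>0\}$ consists of the starting points of strictly safe trajectories, and these trajectories remain in $G$. For $h\in C^1(\Omega)$, write

$$\dot h(z,u)=\partial_th(z)+\partial_xh(z)^\top f(x,u).$$

If $V_s$ is $C^1$, the HJ variational inequality gives $V_s\le l$ and $\max_u\dot V_s\ge0$. We require slightly less of a smooth substitute.

**Definition 2 (Certificate).** A certificate is a function $h\in C^1(\Omega)$ such that $l(x)>0$ and $\max_{u\in\mathcal U}\dot h(z,u)\ge0$ wherever $h(z)>0$.

For example, let $b$ be a control barrier function with $\max_u\dot b\ge-\kappa b$ and $\{b>0\}\subset\{l>0\}$. Then $e^{\kappa t}b(x)$ is a certificate.

When $h$ is a certificate or a maximum of finitely many certificates, a trajectory is *certified* if $h>0$ along it. We write $V^h(z)$ for the infimum of $J$ over certified trajectories from $z$. These are strictly safe, so $V^h\ge V^\circ$. Section IV-D shows how to realize $V^h$ through Prob. 2.

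## IV. Method

We first show why one certificate loses performance. We then show how to merge two controllers while giving up only a thin set of states. Repeated merging produces the two certificates, and we finish by turning them into a control constraint.

### A. The Cost of a Single Certificate

Part (a) below is Bressan's connectedness theorem [12] in our notation. We include a short proof.

**Proposition 1.** Fix $z\in\Omega$. Each of the following sets of trajectories from $z$ is connected:

(a) those admitted by a lower hemicontinuous filter;

(b) those certified by a single certificate.

*Proof.* (a) We may assume $t<T$. We use Fryszkowski's theorem [15]: a lower hemicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection. Decomposable means closed under splicing two members along a measurable set of times.

Let $\mathcal K$ be the compact convex set of $\|f\|_\infty$-Lipschitz curves on $[t,T]$ that start at $x$. To $\xi\in\mathcal K$, assign the set of signals with $\mathbf u(\tau)\in\mathcal F(\xi(\tau),\tau)$ almost everywhere. This set is closed and decomposable, and it is nonempty by measurable selection. It is lower hemicontinuous in $\xi$ by dominated convergence. Let $\Gamma$ be a continuous selection.

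Suppose the admitted trajectories split into disjoint, nonempty, relatively closed sets $A^+$ and $A^-$. Choose admitted signals $\mathbf u^\pm$ with trajectories in $A^\pm$. The continuous function $\Theta=\operatorname{dist}(\cdot,A^-)-\operatorname{dist}(\cdot,A^+)$ is positive on $A^+$ and negative on $A^-$.

For $s\in[-1,1]$, let $\mathbf u_{s,\xi}$ equal $\mathbf u^{\operatorname{sign}s}$ before time $t+|s|(T-t)$ and $\Gamma(\xi)$ afterwards. By Schauder's theorem, the continuous map

$$(s,\xi)\mapsto\big(\operatorname{clip}_{[-1,1]}(s-\Theta(\xi)),\ \xi_z^{\mathbf u_{s,\xi}}\big)$$

has a fixed point $(s,\xi)\in[-1,1]\times\mathcal K$. The trajectory $\xi$ is admitted. If $\xi\in A^+$, then $\Theta(\xi)>0$ forces $s=-1$, and so $\xi\in A^-$. The other case is symmetric, and we have a contradiction.

(b) Take two certified trajectories, and choose $\delta>0$ with $h>\delta$ along both. Take $0<\gamma<\delta/(2T)$. Let $\mathcal F(z')=\{u\in\mathcal U:\dot h(z',u)\ge-\gamma\}$ on the closed band $\{\delta/2\le h\le\delta\}$, and let $\mathcal F=\mathcal U$ elsewhere.

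In the band, any allowed control can be moved slightly toward a maximizer of $\dot h$. The inequality then becomes strict and persists at nearby points. Hence $\mathcal F$ is lower hemicontinuous.

This filter admits both trajectories. No admitted trajectory from $z$ has time to cross the band, so all of them are certified. By (a), the two trajectories lie in a connected set of certified trajectories. ∎

**Definition 3 (Conflicting Kink).** A point $z_0=(x_0,t_0)$ with $0<t_0<T$ is a conflicting kink if:

- near $z_0$, we have $V_s=\max(v_1,v_2)$, where each $v_i$ is $C^1$ and satisfies $\max_u\dot v_i\ge0$;
- $v_1(z_0)=v_2(z_0)=0$;
- no $u\in\mathcal U$ satisfies both $\dot v_1(z_0,u)\ge0$ and $\dot v_2(z_0,u)\ge0$.

**Theorem 1.** Suppose a conflicting kink exists. Then there are $\beta>0$, a nonempty open set $Q\subset G$, and two tasks with time-dependent running costs such that, at every $z\in Q$:

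(a) $V(z)=V^\circ(z)=0$ for both tasks;

(b) every certificate $h$ has $V^h(z)\ge1$ for at least one of them;

(c) every lower hemicontinuous filter whose trajectories from $z$ all satisfy $l>-\beta$ has $V^{\mathcal F}(z)\ge1$ for at least one of them.

*Proof.* By the minimax theorem, some convex combination $v=\alpha v_1+(1-\alpha)v_2$ has $\max_u\dot v(z_0,u)<0$. Take $\theta>0$ and a closed ball $B\subset\Omega$ around $z_0$ on which the first condition of Definition 3 holds and $\dot v\le-\theta$ for all controls.

Choose $\sigma>0$ and an open neighborhood $B'$ of $z_0$ such that all trajectories from $B'$ stay in $B$ until time $t_0+2\sigma$. Shrink $B'$ so that $|t-t_0|\le\sigma/2$ and $v\le\theta\sigma/4$ on it. With $\beta=\theta\sigma/8$, all these trajectories have $v\le-2\beta$ during $I=[t_0+\sigma,t_0+2\sigma]$.

If such a trajectory satisfies $l>-\beta$, then $V_s>-\beta$ along it. Since $V_s\le v+|v_1-v_2|$, it has $|v_1-v_2|>\beta$ throughout $I$. We say that it has *type* $i$ if $v_i$ is the larger branch. The type is locally constant on the set of these trajectories.

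Let $Q=B'\cap\{v_1>0,\ v_2>0\}$. If $Q$ were empty, the space-time gradients of $v_1,v_2$ at $z_0$ would have no common ascent direction. One of them would then vanish, or they would point in opposite directions. In either case $\nabla v(z_0)$ would be a nonnegative multiple of one of them, contradicting $\max_u\dot v(z_0,u)<0$.

From each $z\in Q$ there is a strictly safe trajectory of each type $i$. To construct it, maximize $\dot v_i$ in sample-and-hold fashion. By uniform continuity, fine sampling keeps $l\ge V_s\ge v_i>0$ until time $t_0+2\sigma$. The trajectory is then in $G$ and has a strictly safe continuation. Its type is $i$ because $v_i>0>v$ during $I$.

Let $\chi\ge0$ be continuous and supported in $I$, with integral one. Task $i$ has $\phi=0$ and running cost

$$\chi(\tau)\operatorname{clip}_{[0,1]}\big((v_{3-i}-v_i)/\beta\big),$$

where the second factor is extended continuously from $B$ with values in $[0,1]$. Type $i$ costs $0$ and the other type costs $1$, which proves (a). By Proposition 1, the trajectories available in (b) or (c) all have the same type. This proves the remaining claims. ∎

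**Note 1.** Suppose $f=f_1(x)+u$ with $\|u\|_2\le1$, as for the boat in [1]. Let two branches satisfy $\max_u\dot v_i=0$ at $z_0$, with nonzero spatial gradients in different directions. Each branch then allows only its own normalized gradient as a control, so the last condition of Definition 3 holds automatically.

### B. Merging Two Controllers

In this subsection and the next, we clip $l$ to $[-1,1]$. This changes neither $G$ nor the set of certificates. A *controller* is a Lipschitz map $\pi:\Omega\to\mathcal U$. We denote its closed-loop trajectory by $\xi_z^\pi$, and its safety margin by

$$W^\pi(z)=\min_{\tau\in[t,T]}l(\xi_z^\pi(\tau))\le l(x).$$

We start with the smoothing step used in converse Lyapunov and barrier theorems, as in [5].

**Proposition 2.** For every controller $\pi$ and every $a>0$, there are $\theta>0$ and $g\in C^\infty(\Omega)$, bounded together with each of its derivatives, such that

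$$W^\pi-a\le g\le W^\pi,\qquad \dot g(z,\pi(z))\ge\theta\quad\text{on }\Omega.$$

*Proof.* Extend $\pi$ constantly in time beyond $[0,T]$. On $\mathbb R^n\times(-1,T+1)$, define $W$ by the formula for $W^\pi$ when $t\le T$, and by $l(\xi_z^\pi(T))$ when $t>T$. This function is bounded, Lipschitz, and nondecreasing along the Lipschitz field $F=(f(x,\pi(z)),1)$. Thus $\nabla W\cdot F\ge0$ almost everywhere.

Its mollification $W_\rho$ at radius $\rho$ therefore satisfies $|W_\rho-W|\le C\rho$ and $\nabla W_\rho\cdot F\ge-C\rho$ on $\Omega$. For small $\rho$, take $g=W_\rho-a/2+at/(4T)$ and $\theta=a/(8T)$. ∎

We now combine $\pi$ with a second controller $\nu$, giving $\pi$ priority on $\{g\ge c\}$:

$$\pi'=\lambda\pi+(1-\lambda)\nu,\qquad \lambda=\operatorname{clip}_{[0,1]}\frac{g-c+\eta}{\eta}.\tag{1}$$

This is a controller because $\mathcal U$ is convex. The danger is that a trajectory of $\nu$ grazes the blending layer and is deflected without being captured by $\pi$. The next result confines this event to neighborhoods of finitely many level sets. The functions defining these sets do not depend on $c$ or $\eta$.

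**Proposition 3.** Let $\pi,a,g,\theta$ be as in Proposition 2, and let $\nu$ be a controller. There are $\eta_0>0$ and Lipschitz functions $M_0,\dots,M_p$ on $\Omega$ such that, for all $c\in(a/2,a)$ and $\eta\in(0,\eta_0)$:

(a) $\pi'=\pi$ and $W^{\pi'}\ge c$ on $\{g\ge c\}$;

(b) if $W^\nu(z)>0$ and $|M_m(z)-c|>\eta$ for every $m$, then $W^{\pi'}(z)>0$.

*Proof.* A trajectory of $\pi$ that starts in $\{g\ge c\}$ stays there, so it is also a trajectory of $\pi'$. Since $l\ge g$, part (a) follows.

For (b), put $q(z)=\dot g(z,\nu(z))$, which is Lipschitz. Let $L$ be a Lipschitz constant of $f(x,\nu(z))$. Choose $C$ to bound $|\dot g|$, the Lipschitz constant of $q$, the rate of change of $q$ along any trajectory, and $2\|f\|_\infty e^{LT}$. Fix $\sigma>0$ with

$$C\sigma\le\min(a/8,\theta/4),\qquad C^2\sigma\le\theta/4.$$

Set $\eta_0=\min(a/4,\theta\sigma/4)$ and $p=\lceil T/\sigma\rceil$, and define

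$$M_m(z)=\max\{g(\xi_z^\nu(\tau),\tau):t\le\tau\le\min(t+m\sigma,T)\}.$$

These functions are Lipschitz because $g$ and the flow of $\nu$ are.

Take $z$ as in (b), and write $y=\xi_z^\nu$ and $y'=\xi_z^{\pi'}$. If $M_0(z)>c+\eta$, part (a) applies. If $M_p(z)<c-\eta$, then $y'=y$ is strictly safe. Otherwise there is an $m$ with

$$M_m(z)<c-\eta,\qquad M_{m+1}(z)>c+\eta.$$

Let $s$ be the first time at which $g=c-\eta$ along $y$, and let $I=[s,\min(s+\sigma,T)]$. Since $s>t+m\sigma$, there is $s_1\in I$ with $g(y(s_1),s_1)>c$.

Up to time $s$, we have $y'=y$ and hence $l>0$ along $y'$. During $I$, we have $l\ge g\ge c-\eta-C\sigma>0$ along $y'$. If $s+\sigma\ge T$, we are done. Otherwise, by (a), it suffices to show that $y'$ reaches $\{g\ge c\}$ during $I$. Since the dynamics are control-affine, along $y'$ we have

$$\frac{dg}{d\tau}\ge(1-\lambda)q+\lambda\theta.\tag{2}$$

*Case 1: $q(y(s),s)\ge\theta/2$.* Then $q\ge\theta/4$ along $y'$ during $I$. By (2), $g$ increases by at least $\theta\sigma/4>\eta$ and reaches $c$.

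*Case 2: $q(y(s),s)<\theta/2$.* Then $q\le3\theta/4$ along $y'$ during $I$, so (2) gives $dg/d\tau\ge q+\lambda\theta/4$. Along $y$, we have $dg/d\tau=q$. Put

$$\Lambda(\tau)=\int_s^\tau\lambda(y'(\tau'),\tau')\,d\tau'.$$

The velocity of $y'$ differs from the closed-loop field of $\nu$ by at most $2\|f\|_\infty\lambda$. Gronwall's inequality therefore gives $|y'(\tau)-y(\tau)|\le C\Lambda(\tau)$. Integrating the two derivatives of $g$ and using that $\Lambda$ is nondecreasing, we obtain

$$g(y'(s_1),s_1)-g(y(s_1),s_1)\ge\left(\frac\theta4-C^2\sigma\right)\Lambda(s_1)\ge0.$$

Thus $y'$ reaches $\{g\ge c\}$ by time $s_1$. ∎

### C. Constructing the Two Certificates

We apply the merging step to several controllers in parallel and choose their levels $c$ in general position. We use one consequence of the coarea formula [16, 3.2.11]. If $K\subset\Omega$ is compact and $\Phi:\Omega\to\mathbb R^k$ is Lipschitz, with $k\le n+1$, then $K\cap\Phi^{-1}(c)$ has finite $(n+1-k)$-dimensional Hausdorff measure for almost every $c$.

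**Theorem 2.** For $k\in\{1,2\}$, there are $C^\infty$ certificates $h_1,\dots,h_k$ such that

$$N=G\setminus\bigcup_{i=1}^k\{h_i>0\}$$

has Hausdorff dimension at most $d=n+1-k$.

*Proof.* We may assume $G\ne\emptyset$. Each $z\in G$ has a strictly safe signal, which remains strictly safe after a sufficiently fine mollification. Hence $W^\nu(z)>0$ for some controller $\nu$. Since $W^\nu$ is continuous, there are countably many pairs $(K,\nu)$, with $K\subset\{W^\nu>0\}$ compact, whose sets $K$ cover $G$. List them as $(K_j,\nu_j)$, $j\ge1$, with each pair occurring infinitely often.

*Step 1: Recursion.* Start with arbitrary controllers $\pi_1^1,\dots,\pi_k^1$ and $a_1=1$. Given $\pi_i^j$ and $a_j$, take $g_i^j$ from Proposition 2. Take the functions $M_{i,m}$ from Proposition 3, with $\nu=\nu_j$. For each of the finitely many tuples $\mathbf m=(m_1,\dots,m_k)$, put

$$\Phi_{\mathbf m}=(M_{1,m_1},\dots,M_{k,m_k}).$$

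Choose $c^j\in(a_j/2,a_j)^k$ such that the compact set $K_j\cap\bigcup_{\mathbf m}\Phi_{\mathbf m}^{-1}(c^j)$ has finite $d$-dimensional measure. Cover this set by finitely many open balls whose radii $\varrho<1$ satisfy

$$\sum\varrho^{\,d+1/j}<1/j.\tag{3}$$

Let $K_j'$ be the compact part of $K_j$ outside these balls. Choose $\eta>0$, below each of the $k$ constants $\eta_0$, such that $\|\Phi_{\mathbf m}-c^j\|_\infty>\eta$ at every point of $K_j'$ and for every $\mathbf m$. Define $\pi_i^{j+1}$ by (1), using $\pi_i^j$, $\nu_j$, $g_i^j$, $c_i^j$, and $\eta$.

For each $z\in K_j'$, some index $i$ has $|M_{i,m}(z)-c_i^j|>\eta$ for all $m$. Otherwise, choosing one offending $m_i$ for each $i$ would contradict the choice of $\eta$. By Proposition 3(b) and compactness, we can choose $0<a_{j+1}\le a_j/4$ with

$$\max_iW^{\pi_i^{j+1}}\ge2a_{j+1}\quad\text{on }K_j'.\tag{4}$$

*Step 2: Monotonicity.* Let $B_i^j=\{g_i^j>c_i^j\}$. By Proposition 2, this set contains $\{W^{\pi_i^j}\ge2a_j\}$, and $l>0$ on it. By Proposition 3(a), on $B_i^j$ we have

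$$\pi_i^{j+1}=\pi_i^j,\qquad W^{\pi_i^{j+1}}\ge c_i^j>2a_{j+1}.$$

Therefore $B_i^j\subset B_i^{j+1}$, and all later controllers with index $i$ agree with $\pi_i^j$ on $B_i^j$. Also, (4) gives $K_j'\subset\bigcup_iB_i^{j+1}$.

*Step 3: The certificates.* Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Define

$$h_i=\sum_{j\ge1}\epsilon_j\,\psi(g_i^j-c_i^j),$$

where $\epsilon_j>0$ is so small that the $j$th term has $C^j$ norm at most $2^{-j}$ for each $i$. Then $h_i\in C^\infty$ and $\{h_i>0\}=\bigcup_jB_i^j$.

Take $z$ in this set, and let $j_0$ be the first index with $z\in B_i^{j_0}$. Earlier terms have zero derivative at $z$. The control $u=\pi_i^{j_0}(z)$ equals $\pi_i^j(z)$ for all $j\ge j_0$, so $\dot g_i^j(z,u)>0$ for those $j$. Hence $\dot h_i(z,u)>0$, and $h_i$ is a certificate.

*Step 4: Dimension.* Fix one of the compact sets $K$. For infinitely many $j$, the balls in (3) cover $N\cap K$. Thus $N\cap K$ has zero $d'$-dimensional measure for every $d'>d$. Countably many such sets cover $N$. ∎

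With $k=1$, a single certificate retains almost every point of $G$, yet Theorem 1 still applies to it. The volume of a certified set can therefore be perfect while its performance is poor. With $k=2$, we obtain our main result.

**Theorem 3.** For every system in Section II, there are $C^\infty$ certificates $h_1,h_2$, independent of the task, with the following properties. Write $h=\max(h_1,h_2)$ and $N=G\setminus\{h>0\}$.

(a) The set $N\subset\mathbb R^{n+1}$ has Hausdorff dimension at most $n-1$.

(b) For every $t\in[0,T]$, there is $E_t\subset\mathbb R^n$ of Hausdorff dimension at most $n-1$ such that

$$V^h(x,t)=V^\circ(x,t)\quad\text{for every }x\notin E_t\text{ and every task}.$$

(c) If $\mathcal U$ has nonempty interior and $f_2$ has rank $n$ everywhere, then $V^h(z)=V^\circ(z)$ for every $z\notin N$ and every task.

*Proof.* Take the certificates of Theorem 2 with $k=2$, which gives (a). A strictly safe trajectory lies in $G$, so it is certified whenever it misses $N$. Strict safety is an open condition on $\mathbf u\in L^1$, and every cost $J$ is continuous in $\mathbf u$. It therefore suffices to approximate each strictly safe signal by signals whose trajectories miss $N$.

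(b) Fix a countable $L^1$-dense set $\mathcal D$ of signals. For $\mathbf u\in\mathcal D$, consider the map that sends $(x',\tau)$, $\tau\ge t$, to the state at time $t$ from which $\mathbf u$ leads to $x'$ at time $\tau$. This map is Lipschitz. Let $E_t$ be the union, over $\mathcal D$, of the images of $N\cap\{\tau\ge t\}$. It has dimension at most $n-1$. From $x\notin E_t$, every signal in $\mathcal D$ produces a trajectory that misses $N$.

(c) Let $\mathbf u$ be strictly safe from $z\notin N$, with trajectory $\xi$. After moving $\mathbf u$ slightly toward an interior point of $\mathcal U$, we may assume that it stays a positive distance from $\partial\mathcal U$. For small $w\in\mathbb R^n$, the curve $\xi_w(\tau)=\xi(\tau)+(\tau-t)w$ is generated by

$$\mathbf u_w=\mathbf u+f_2(\xi_w)^\dagger\big[w+f(\xi,\mathbf u)-f(\xi_w,\mathbf u)\big],$$

where $\dagger$ denotes the pseudoinverse. These signals converge uniformly to $\mathbf u$ as $w\to0$, so they take values in $\mathcal U$ for small $w$.

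The curve $\xi_w$ meets $N$ only if $w=(x'-\xi(\tau))/(\tau-t)$ for some $(x',\tau)\in N$ with $\tau>t$. These vectors $w$ form a locally Lipschitz image of a subset of $N$, which has measure zero in $\mathbb R^n$. Let $w\to0$ outside that set. ∎

**Note 2.** Theorem 3 transfers to the closed-constraint value $V$ in two ways.

First, apply it to $l+\gamma$ for any $\gamma>0$. Then $V^h\le V$ outside the exceptional sets, and certified trajectories satisfy $l>-\gamma$. A small violation is also allowed by the slack in [1]. By Theorem 1(c), such an allowance does not help a lower hemicontinuous filter.

Second, let $V_c,V_c^\circ$ be the values for $l-c$. For all but countably many $c$, they agree at almost every $z$ for all tasks. To see this, note that $V_{c'}^\circ\le V_c\le V_c^\circ$ for $c'<c$, and that $V_c^\circ$ is upper semicontinuous in $z$ and hence measurable. For a fixed task, the function

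$$c\mapsto\int_\Omega e^{-|x|^2}\arctan V_c^\circ(z)\,dz$$

is monotone. At each of its continuity points, the preceding inequalities give $V_c=V_c^\circ$ almost everywhere. Apply this to a countable family of tasks that is dense under locally uniform convergence. The equality passes to all tasks because the trajectories from a given $z$ stay in a bounded set.

### D. Synthesizing the Control Constraint

Let $h=\max(h_1,h_2)$, and let $i(z)$ be the smallest index attaining the maximum. For a threshold $\delta>0$, define

$$\mathcal F_\delta(z)=\begin{cases}\{u\in\mathcal U:\dot h_{i(z)}(z,u)\ge0\},&0<h(z)\le\delta,\\ \mathcal U,&\text{otherwise.}\end{cases}\tag{5}$$

**Proposition 4.** If $h(z)\ge\delta$, then $\mathcal F_\delta$ admits from $z$ exactly the signals that keep $h\ge\delta$. Consequently, if $h(z)>0$, then $V^{\mathcal F_\delta}(z)\to V^h(z)$ as $\delta\downarrow0$, for every task.

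*Proof.* Along a trajectory, $H(\tau)=h(\xi(\tau),\tau)$ is Lipschitz. Almost everywhere, its derivative equals $\dot h_i$ for each index $i$ attaining the maximum. If the signal is admitted, then $H'\ge0$ almost everywhere on $\{0<H\le\delta\}$, so $H$ cannot fall below $\delta$.

Conversely, suppose $H\ge\delta$. The constraint is then active only on $\{H=\delta\}$, where $H'=0$ almost everywhere, so the signal is admitted. The limit follows because $h$ has a positive minimum along each certified trajectory. ∎

At each point, (5) adds at most one linear inequality to $\mathcal U$. When $r$ is convex in $u$, the pointwise minimization used for synthesis in [1] therefore remains convex.

## V. Case Study

We use the boat dynamics of [1], truncated so that they are bounded:

$$\dot x_1=2-\tfrac12\min(x_2^2,4)+u_1,\qquad \dot x_2=u_2,\qquad \|u\|_2\le1.$$

We take $T=1$ and let the river split into $P\ge2$ channels. Put $b=0.2/(P-1)$ and $y_j=-0.2+2b(j-1)$ for $j=1,\dots,P$, and define

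$$l(x)=\max\Big\{-x_1,\ \frac b2-\min_j|x_2-y_j|\Big\}.$$

Task $j$ is to finish at the center of channel $j$. It has $r=0$ and $\phi_j(x)=\min(1,|x_2-y_j|/b)$, so its costs lie in $[0,1]$. These tasks satisfy the assumptions of [1]. The boat starts at time $0$ in $Q=[-0.6,-0.55]\times[-0.05,0.05]$.

**Theorem 4.** At every $z\in Q\times\{0\}$, we have $V(z)=V^\circ(z)=0$ for all $P$ tasks. Every single certificate has value at least $1$ at $z$ for at least $P-1$ tasks. The same holds for every lower hemicontinuous filter whose trajectories from $z$ all satisfy $l>-b/2$.

*Proof.* For task $j$, apply $u=(0,4(y_j-x_2(0)))$ until time $1/4$, and $u=0$ afterwards. This control is admissible because $|y_j-x_2(0)|\le1/4$. In the first phase $x_1\le-0.05$, and in the second $x_2=y_j$. The trajectory is strictly safe and costs zero.

Every trajectory from $Q$ has $|x_2(\tau)|\le0.05+\tau$, and hence

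$$x_1(1)\ge-0.6+1-\frac{1.05^3}{6}>0.2\ge b.$$

Thus $l>-b/2$ at the final time forces $x_2(1)$ into one of the disjoint open intervals $(y_j-b,y_j+b)$. By Proposition 1, all available trajectories from $z$ end in the same interval. They cost $1$ for each of the other tasks. ∎

Table I collects the consequences of Theorems 2–4 for this system.

**Table I. One and two certificates for the boat**

| | One certificate | Two certificates |
|---|---|---|
| Achievable dimension of the uncertified part of $G\subset\mathbb R^3$ | at most 2 | at most 1 |
| Achievable uncertified volume | 0 | 0 |
| Tasks with value 0 from a state in $Q$ | at most 1, at every state | all $P$, at almost every state |

If the task is drawn uniformly after the safety stage, any safe lower hemicontinuous filter incurs the worst possible cost with probability at least $1-1/P$. This remains true when the performance controller is discontinuous and solves Prob. 2 exactly.

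## VI. Conclusion

We showed that the control-constrained formulation of [1] cannot in general keep its optimality under lower hemicontinuity, or after its safety value function is replaced by one smooth certificate. The maximum of two smooth certificates restores the optimal strictly safe cost of every task, outside a set of initial states of dimension at most $n-1$.

The positive result has limitations. It is an existence theorem and gives no useful bound on the derivatives of the certificates or on the effort needed to compute them. The filter (5) recovers the optimal cost as $\delta\downarrow0$, and we give no rate. Finally, this filter is not lower hemicontinuous in general, so the viscosity theorem of [1] does not apply to it. Quantitative versions of the construction remain open.
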